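\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Order-Optimal Deterministic Station Assignment with Reallocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mobile clients that arrive and depart online and must transmit periodically to stations of capacity $B$. Each client has a bandwidth and a laxity $w$, and moving it to another station costs $\rho/w$. In the model of Halper, Mosteiro, Rossikova and Wong, a protocol has $(\alpha,\beta)$-performance if it always uses at most $\alpha$ times the optimal number of stations, and each reallocation event costs at most $\beta$ times the total inverse laxity of the clients departed since the previous event. For every $\beta\ge3\rho$ we determine the best $\alpha$ of a deterministic protocol up to a constant factor. If all bandwidths are at least $b$, it is
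\[
\Theta\left(1+\sqrt{\frac{\log(B/b)}{\log(\beta/\rho)}}\right),
\]
with no restriction on the laxities. The previous bound for $\beta=3\rho$ was the product of the logarithms of the bandwidth range and the laxity range. When $\beta/\rho$ exceeds a large absolute constant, our station usage guarantee also tends to $1.589$, instead of $4$, as the optimum grows with $b$ fixed.
\end{abstract}

\section{Introduction}

Sensors carried by patients, and phones that report on their surroundings, have to upload data to fixed access points at regular intervals. Each such \emph{client} needs some \emph{bandwidth} whenever it transmits, and has a \emph{laxity} that limits the time between its transmissions. An access point, or \emph{station}, can receive from several clients at once, up to its capacity. Clients come and go without notice, and we want to keep few stations active.

Departures can leave many stations almost empty, so clients must sometimes be \emph{reallocated}. This is the \emph{Station Assignment} problem with reallocation (SA) of Halper, Mosteiro, Rossikova and Wong~\cite{HMRW}. They charge each reallocation in proportion to the inverse laxity, or \emph{weight}, of the client. A protocol is measured by two ratios: $\alpha$ compares the active stations with the current optimum, and $\beta$ compares the cost of each reallocation event with the weight departed since the previous one. In this paper we ask how small $\alpha$ can be for a given $\beta$.

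\parhead{Previous work}
The best guarantee we know for SA is the main theorem of~\cite{HMRW}. Their protocol, Classified Preemptive Reallocation, classifies clients by laxity and by bandwidth. It uses at most $4(\OPT+\Gamma+1)$ stations, where $\OPT$ is the current optimum and $\Gamma$ is the number of classes in use. For $\beta=3\rho$, where $\rho$ is the cost per unit of weight, $\Gamma$ can be of order $\log(b_{\max}/b_{\min})\cdot\log(w_{\max}/w_{\min})$. Here the two quotients are the ranges of the bandwidths and of the laxities. Coarser laxity classes reduce the second factor, but then the bound on $\beta$ grows with $w_{\max}$. Lower bounds for general protocols are left open in that paper.\footnote{We compare with Theorem~1 of the arXiv version of~\cite{HMRW}. Its Corollary~1 replaces $\OPT$ by the total weight of the clients, rounded up. That quantity is not a lower bound on $\OPT$ for small bandwidths: $k$ clients of laxity $1$ and bandwidths $B/2,\dots,B/2^k$ fit on one station of capacity $B$.}

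When every transmission takes a whole station, SA is Windows Scheduling (WS)~\cite{BL}. Without departures, WS can be solved online with $H+O(\sqrt H)$ stations, where $H$ is the total weight~\cite{BLT}. Departures were studied against peak load in~\cite{CW}, and with unit-cost reallocations in~\cite{FLMT}. We use the broadcast trees of these papers, and the rounding of laxities of~\cite{BLT}.

\parhead{SA and other assignment problems}
With all laxities equal to $1$ and no departures, SA is online bin packing. The best asymptotic ratio for that problem is at least $1.54278$~\cite{BBDELlower} and at most $1.57829$~\cite{BBDELupper}, and a recent preprint reports $1.57822$~\cite{Martin}. We use Seiden's $1.58889$-competitive algorithm~\cite{Seiden} as a subroutine, because it looks only at the size interval of an item and keeps small items apart.

Fully dynamic bin packing admits a constant ratio, with constant additive term and constant recourse, when insertions also pay for moves~\cite{FFR,GGKW}. In particular, Gupta, Guruganesh, Kumar and Wajc~\cite{GGKW} attain Seiden's ratio for arbitrary movement costs. Berndt et al.~\cite{BDGJK} give a general method that rebuilds an online packing periodically. These results do not transfer to SA, where arrivals pay for nothing and each reallocation event cancels any unused budget. Our lower bound shows that the difference is real.

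That lower bound borrows an idea of~\cite{GGKW}: make movement costs decrease steeply, and remove the cheaper items to reset the input. Our protocol rebuilds its assignment a little at a time, in the manner of incremental copying collection~\cite{Baker} and global rebuilding~\cite{Overmars}.

\section{Our Results}

We work in the model of~\cite{HMRW}, in which a laxity may be stretched when its client is reallocated. Let $B$ be the station capacity, let $b_{\min}(t)$ be the smallest bandwidth of a client active at time $t$, and for $\beta\ge3\rho$ let
\[
K(t)=1+\frac{\log(B/b_{\min}(t))}{\log(\beta/\rho)}.
\]
\begin{itemize}
\item We prove a lower bound for all deterministic protocols (Theorem~\ref{thm:lower}). If the allowed bandwidths let $K(t)$ be as large as $K$, then for every $n$ an adversary can force $\Omega(\sqrt{Kn})$ active stations at a time when $n$ suffice. All its clients have laxity $1$.
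\item We present a deterministic protocol, \emph{Classified Rotating Reallocation} (CRR), which needs no advance knowledge of laxities or bandwidths. Our main theorem (Theorem~\ref{thm:main}) shows that for every $\beta\ge3\rho$ it uses $O(\OPT+\sqrt{K(t)\,\OPT})$ stations. Thus the dependence on laxities disappears, and the worst-case dependence on $\log(B/b_{\min})$ drops to a square root.
\item The two bounds match up to a constant factor, for every $\beta\ge3\rho$, every lower limit on the bandwidths, and every upper limit on the optimum (Corollary~\ref{cor:tight}).
\item If $\beta/\rho$ exceeds an absolute constant, CRR uses at most $1.589\,\OPT+O(\sqrt{K(t)\,\OPT})$ stations. No deterministic protocol can replace $1.589$ by a number below $1.54278$. The constants needed for this refinement are very large. For $\beta=3\rho$, our leading constant is larger than the $4$ of~\cite{HMRW}, and the gain is in the order of $\alpha$.
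\end{itemize}

\section{Definitions}

\parhead{Model}
Time is divided into slots, and there are infinitely many stations of capacity $B$. A client $c$ has a bandwidth $b_c\in(0,B]$ and a positive integer laxity $w_c$. Its \emph{weight} is $1/w_c$. It arrives at the beginning of a slot and departs at the end of a slot, and $C(t)$ is the finite set of clients active in slot $t$.

Each active client is assigned to one station, and must transmit to it at least once in any $w_c$ consecutive slots of its life. The bandwidths received by a station in one slot must add up to at most $B$. A station is \emph{active} if an active client is assigned to it.

\parhead{Algorithms}
A protocol learns $b_c$ and $w_c$ when $c$ arrives, and learns of a departure once it has happened. At the beginning of a slot it may reallocate clients, at cost $\rho/w_c$ for client $c$. The reallocations of one slot form a \emph{reallocation event}. The laxity constraint of a client is waived across a reallocation of that client, and nowhere else. Our protocol pays for every change of schedule. Our lower bound also allows free rescheduling within a station, provided that it respects the laxities.

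\parhead{Performance Metric}
Let $S(ALG,t)$ be the number of active stations. Let $S(OPT,t)$, or $\OPT$ when $t$ is fixed, be the least number of stations that could serve $C(t)$ indefinitely. Averaging over time gives
\begin{equation}\label{eq:volume}
\OPT\ \ge\ \sum_{c\in C(t)}\frac{b_c}{B\,w_c}.
\end{equation}
Let $\mathcal R(t)$ be the cost of the event in slot $t$, and let $\mathcal D(t)$ be the weight departed since the previous event, or since the start if there is none. A protocol has \emph{$(\alpha,\beta)$-performance} if $S(ALG,t)\le\alpha\,S(OPT,t)$ in every slot and $\mathcal R(t)\le\beta\,\mathcal D(t)$ at every event.

In the protocol and the proofs we scale $B$ to $1$. Logarithms are binary unless a base is given, and $x^+=\max\{x,0\}$.

\section{Algorithms}

CRR has three integer parameters: $M\ge2$, $\lambda\ge2$, and $P$, where $P=1$ or $P\ge8$. We put $L=\lambda P$. The basic object is a \emph{run}, an assignment built by insertions only, which never reuses the space of a client that has left it. We first describe a run, and then how CRR replaces old runs by new ones.

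\parhead{Types and Classes}
We fix \emph{widths} $1=u_1>u_2>\cdots$ with $u_{T+1}=1/M$ and $u_{i+1}=u_i/(1+1/M)$ for $i>T$. The number $T$ and the first $T$ widths depend only on $M$, and are given below. Client $c$ has \emph{type} $i$ if $u_{i+1}<b_c\le u_i$.

Types $1,\dots,T$ are \emph{wide} and form class $0$. The other types are \emph{narrow}. For $j\ge1$ put $z_j=\lambda^{1-j}/M\le2^{-j}$. Class $j$ consists of the narrow types with $z_{j+1}<u_i\le z_j$. If $T_j$ is the number of types in class $j$, then $T_0=T$, and $T_j\le1+M\log\lambda$ for $j\ge1$. Each run serves a single class.

\parhead{Lanes and Broadcast Trees}
A \emph{lane} of type $i$ reserves bandwidth $u_i$ on one station in every slot. Clients of type $i$ share a lane by transmitting in disjoint slots. The \emph{period} $p_c$ is the largest integer at most $w_c$ of the form $q2^h$, with $q<2P$ odd and $h\ge0$. Then
\begin{equation}\label{eq:period}
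1/p_c\le(1+1/P)/w_c.
\end{equation}
Indeed, $p_c=w_c$ if $w_c<2P$. Otherwise choose $h$ with $P2^h\le w_c<P2^{h+1}$, and note that $p_c\ge\lfloor w_c/2^h\rfloor2^h$.

A run keeps separate lanes for each pair $(i,q)$. Such a lane consists of $q$ binary broadcast trees. A node of depth $h$ is a residue class of slots modulo $q2^h$, and its children are its two subclasses modulo $q2^{h+1}$.

To insert a client of type $i$ and period $q2^h$, the run takes a deepest free leaf of depth at most $h$ among its lanes for $(i,q)$. If there is none, it creates a lane with $q$ free roots and takes one of them. It splits this leaf along one path down to depth $h$, leaving the siblings free, and gives the last node to the client. A node given to a client never becomes free again.

\parhead{Placing Wide Lanes}
A run of class $0$ has stations of its own. If $M=2$, we take $T=1$ and give each lane a station. For the constant $1.589$ we use the following result; see also the description in~\cite{HvS}.

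\begin{fact}[Seiden~\cite{Seiden}]\label{fact:seiden}
The online bin packing algorithm Harmonic++ has asymptotic competitive ratio at most $1.58889$. For a constant $\theta>0$, it packs the items of size at most $\theta$ by Next Fit into separate bins. It partitions $(\theta,1]$ into finitely many intervals of the form $(x,y]$, and its packing of the larger items depends only on the sequence of intervals to which they belong.
\end{fact}

For $M>1/\theta$, the widths $u_1,\dots,u_{T+1}$ are the endpoints of these intervals together with the numbers $1/m$ for integers $1/\theta<m\le M$. Let $\mathcal A$ be the following online algorithm for items larger than $1/M$. Items larger than $\theta$ are packed by Harmonic++. The remaining items of size in $(\frac1{m+1},\frac1m]$ are packed $m$ to a bin, separately for each $m$, as in~\cite{LeeLee}. Thus $\mathcal A$ looks only at types. A run of class $0$ places each new lane by giving an item of the same width to its own copy of $\mathcal A$.

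\parhead{Placing Narrow Lanes}
Giving each class a station of its own would be too expensive. Instead, a class starts with a small share of a station, and the share doubles each time the class fills it.

Every run has a \emph{track} $\tau\in\{0,\dots,P\}$, and runs of one class that exist together have different tracks. A run of class $j\ge1$ has a sequence of \emph{containers}. The first ones have \emph{levels} $a=a_j,a_j-1,\dots,0$, where $a_j=\lfloor\log_4j\rfloor$. The container of level $a$ has capacity $2^{-a}$ and lies on the \emph{shared} station named
\[
(\tau,\ a,\ \lceil j/2^a\rceil).
\]
At most $2^a$ classes use this station, so their containers fit. Every later container is a whole \emph{private} station.

Lanes are placed by Next Fit: when a new lane does not fit in the current container, that container is \emph{closed} and the next one is used. A lane has width at most $2^{-j}\le2^{-a_j-1}$. Hence it fits in any empty container, and every closed container is more than half full.

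\parhead{Classified Rotating Reallocation}
Each class has $P$ \emph{current} runs and one \emph{retired} run, all empty at first. To \emph{insert} a client of type $i$, CRR puts it in a current run of its class that holds the least weight of active clients of type $i$. A \emph{step} in a class is one of the following operations.
\begin{itemize}
\item If the retired run holds an active client $c$, remove $c$ and insert it again. This reallocation counts as $1/w_c$ units of \emph{work}.
\item Otherwise perform a \emph{rotation}: discard the retired run, retire the oldest current run, and create an empty current run on the track just released. This counts as one unit of work.
\end{itemize}
CRR keeps a \emph{debt} $y_j$ for each class $j$ and a counter $D$, all initially $0$. At the beginning of each slot it does the following.
\begin{enumerate}
\item For each client $c$ that has just departed, add $1/w_c$ to $D$, and add $L/w_c$ to the debt of its class.
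\item If $D\ge1$, run the following loop and then set $D=0$. While the work done in this slot is less than $LD$ and some debt is at least $1$, take the smallest $j$ with $y_j\ge1$, perform a step in class $j$, and subtract its work from $y_j$.
\item Insert the arriving clients.
\end{enumerate}
Debts never become negative. The loop ends, because each rotation counts as one unit and there are finitely many steps between rotations of a class. The assignment is feasible: the lanes on a station have total width at most $1$, and between reallocations client $c$ transmits every $p_c\le w_c$ slots.

\section{Analysis}

We begin with the negative result. The adversary collects batches of small total bandwidth, each lying mostly outside the stations of the earlier ones. It discards only clients that are too few to pay for moving the batches it keeps. It then forces a reallocation event, so that the protocol cannot save this budget for later batches.

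\begin{theorem}\label{thm:lower}
Let $\ell,m,n$ be positive integers and $k=5nm^2$. Consider the inputs in which all laxities are $1$ and all bandwidths are at least $B/(44\ell)^k$. Let $ALG$ be a deterministic protocol that satisfies $\mathcal R(t)\le\ell\rho\,\mathcal D(t)$ at every event on these inputs. Then on one of them there is a slot $t$ with
\[
S(OPT,t)\le n\qquad\text{and}\qquad S(ALG,t)\ge nm=\sqrt{kn/5}.
\]
\end{theorem}

\begin{proof}
All weights are $1$, and a client that has never been reallocated transmits in every slot. Call the number of clients departed since the last event the \emph{credit}. The number of reallocations in any period is at most $\ell$ times the sum of the initial credit and the number of departures in that period. Put
\[
A=nm,\qquad F=A^2m,\qquad \Lambda=11\ell,\qquad N_j=\Lambda^{k+1-j}F\quad(1\le j\le k).
\]
A \emph{$j$-batch} consists of $N_j$ clients of bandwidth $1/(mN_j)$. Its total bandwidth is $1/m$, so any $A$ batches fit on $n$ stations. Since $Am=k/5$, the smallest bandwidth is $1/(A^2m^2\Lambda^k)\ge(44\ell)^{-k}$.

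The adversary proceeds in rounds and keeps a set $J\subseteq\{1,\dots,k\}$, initially empty. At the start of a round, $|J|<A$, the credit is at most $F$, and the active clients form one $j$-batch for each $j\in J$. A round has four parts.
\begin{enumerate}
\item \emph{Observe.} Let one slot pass. Let $U$ be the set of stations active in this slot, and let $U_j\subseteq U$ consist of those holding a client of an $i$-batch with $i<j$.
\item \emph{Probe.} For the indices $j\notin J$ in decreasing order, one per slot, release a $j$-batch. The round \emph{succeeds at $j$}, and probing ends, if at least half of this batch is initially assigned outside $U_j$. If no probe succeeds, stop.
\item \emph{Prune.} After a success at $j$, all batches with index larger than $j$ depart. Replace $J$ by $\{i\in J:i<j\}\cup\{j\}$. If now $|J|=A$, let one slot pass and stop.
\item \emph{Flush.} Release $F$ clients of bandwidth $1/(Am)$. They occupy at least $A$ stations. Keep $A$ of them that lie on distinct stations, and let the others depart. If there is no reallocation in the next slot, stop. Otherwise let these $A$ clients depart. The credit is now $A\le F$, and the next round begins.
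\end{enumerate}
Each success increases $\sum_{j\in J}2^{-j}$, so the adversary eventually stops, and then all remaining clients depart. As $ALG$ is deterministic, this defines a fixed input. For each way of stopping, we find a slot with at least $A$ active stations and optimum at most $n$.

\emph{Stopping in a flush.} The $A$ kept clients are still on distinct stations. Their total bandwidth is $1/m$, and at most $A-1$ batches are present, so $n$ stations suffice.

\emph{Stopping because no probe succeeds.} Nobody departs in this round, so it contains at most $\ell F$ reallocations, and $\ell F\le N_j/11$ for every $j$. In the last probing slot, each of the $k-|J|$ new batches therefore has more than a quarter of its clients on stations of $U$ and never reallocated. By the capacity constraint,
\[
|U|\ge\frac{k-A}{4m}=\frac{A(5m-1)}{4m}\ge A.
\]
So the observation slot, in which fewer than $A$ batches were present, is the required slot.

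\emph{Stopping with $|J|=A$.} The optimum in the last slot is at most $n$. Fix $j\in J$, and consider the period from the arrival of the surviving $j$-batch to the last slot. The round of its arrival succeeds at $j$, and all later rounds succeed at indices larger than $j$.

Let $i>j$. During this period the sum $\sum_{l\in J,\ j<l<i}2^{-l}$ never decreases. It increases between two successes at $i$, because a success at an index strictly between $j$ and $i$ must remove $i$ from $J$. The sum takes at most $2^{i-j-1}$ values. Hence, for every $i\ge j$, at most $2^{i-j}$ rounds of the period succeed at $i$.

A round that succeeds at $i$ causes at most $F+\sum_{l>i}N_l\le2N_i/\Lambda$ departures. The credit at the start of the period is at most $F\le N_j/\Lambda$. So the number of reallocations in the period is at most
\[
\ell\left(\frac{N_j}{\Lambda}+\frac{2N_j}{\Lambda}\sum_{i\ge j}\Bigl(\frac2\Lambda\Bigr)^{i-j}\right)\le\frac{5\ell N_j}{\Lambda}<\frac{N_j}2.
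\]
Thus some client $c_j$ of the batch was assigned outside the set $U_j$ of its round and was never reallocated.

Now let $i<j$ both belong to the final set $J$. The surviving $i$-batch arrived in an earlier round than the surviving $j$-batch, since a success at $i$ removes all batches of larger index. So the station of $c_i$ belongs to the set $U_j$ just mentioned, and the station of $c_j$ does not. The $A$ clients $c_j$ therefore lie on distinct stations.
\end{proof}

We turn to CRR. In the rest of this section, constants hidden by $O(\cdot)$ may depend on $M$ and $P$ unless we say otherwise. They never depend on $\lambda$ or on the input. The first lemma bounds the reallocation cost. It also shows that the debt of class $j$ is at most linear in $j$, which is harmless because the widths decrease geometrically.

\begin{lemma}\label{lem:debt}
Every event of CRR satisfies $\mathcal R(t)\le(L+1)\rho\,\mathcal D(t)$. Once a slot has been processed, $y_j\le j+1+L$ for every class $j$.
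\end{lemma}

\begin{proof}
A step counts as at most one unit, so the work in a loop is less than $LD+1\le(L+1)D$. The weight reallocated is at most the work. The counter $D$ is reset at every event, so $D\le\mathcal D(t)$. This proves the first claim.

For the second, we show that $y_0+\dots+y_j\le j+1+LD$ holds at all times outside the loop. Departures preserve this inequality. Suppose that at some moment of the loop, possibly its end, all of $y_0,\dots,y_j$ are below $1$. Then their sum is at most $j+1$ when the loop ends. Otherwise the loop does at least $LD$ work, all of it in classes $0,\dots,j$, and again the sum ends at most $j+1$. Finally, $D<1$ once the slot has been processed.
\end{proof}

Fix a slot $t$ with an active client, and consider the state after it has been processed. Let $h_i$ be the weight of the active clients of type $i$. Let $d_i$ be the weight of the clients of type $i$ that have departed since the creation of the present retired run of their class. Let $H_j$ and $\Delta_j$ be the sums of $h_i$ and of $d_i$ over the types of class $j$.

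The insertion rule gives the following \emph{balance property}. If weight $e$ of type $i$ departs between the creation of a run and slot $t$, then at every moment up to slot $t$ the active weight of type $i$ in that run is at most
\begin{equation}\label{eq:balance}
(h_i+e)/P+1.
\end{equation}
Indeed, whenever the run receives a client of type $i$, the active weight of that type is at most $h_i+e$, and the run holds the least of it among $P$ runs.

The next lemma shows that runs are replaced before many of their clients depart.

\begin{lemma}\label{lem:fresh}
Let $G_j=H_j+y_j+(P+1)(T_j+1)$. Then $\Delta_j\le6G_j/L$. In particular, $\Delta_j\le6H_j/L+O(j+1)$.
\end{lemma}

\begin{proof}
Number the rotations of class $j$ so far $1,\dots,k^*$. For $k\le0$, let rotation $k$ mean the start of the execution. The run retired at rotation $k$ was created at rotation $k-P$. Let $\mu_k$ be the active weight in this run when it was retired, with $\mu_k=0$ for $k\le0$. Let $E_k$ be the weight departed from the class since rotation $k$. Thus $\Delta_j=E_{k^*-P}$.

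Since rotation $k$, the class has incurred debt $LE_k$, and at most $y_j$ of it is unpaid. The work done in that time consists of rotations and of removals from retired runs. Hence
\begin{equation}\label{eq:work}
LE_k\le y_j+\sum_{l=k}^{k^*}(\mu_l+1)\qquad\text{for all }k\le k^*.
\end{equation}

Suppose first that $P=1$. Clearly $\mu_l\le H_j+E_l$. Taking $k=k^*$ in~\eqref{eq:work} gives $(L-1)E_{k^*}\le G_j$. Taking $k=k^*-1$ then gives $(L-1)\Delta_j\le2G_j+E_{k^*}\le3G_j$. As $L\ge2$, we get $\Delta_j\le6G_j/L$.

Suppose now that $P\ge8$, so $L\ge16$. Summing~\eqref{eq:balance} over the types of the class gives
\[
\mu_l\le(H_j+E_{l-P})/P+T_j.
\]
For $s\ge1$ put $x_s=E_{k^*+1-s(P+1)}$, so that $x_1=\Delta_j$. Split the sum in~\eqref{eq:work} into blocks of $P+1$ terms, counting back from $k^*$. In the $g$th block we have $E_{l-P}\le x_{g+1}$. Therefore
\[
Lx_s\le2sG_j+2(x_2+\dots+x_{s+1}).
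\]
The sequence $x_s$ is eventually constant, so $x_s/2^s$ attains a maximum $\Phi$. At a maximizing $s$ we obtain $L2^s\Phi\le2sG_j+8\cdot2^s\Phi$, and so $(L-8)\Phi\le G_j$. It follows that $\Delta_j\le2\Phi\le4G_j/L$.

The last claim follows from Lemma~\ref{lem:debt}, from $T_j=O(\log\lambda)$, and from $L\ge\lambda$.
\end{proof}

Let $n_{r,i}$ be the number of lanes of type $i$ in run $r$. Ideally each run would have $h_i/P$ such lanes. Define the \emph{surplus}
\[
\sigma_i=\sum_r(n_{r,i}-h_i/P)^+,
\]
where $r$ ranges over the $P+1$ runs of the class. In total there are at most $(1+1/P)h_i+\sigma_i$ lanes of type $i$.

\begin{lemma}\label{lem:surplus}
For every type $i$, we have $\sigma_i\le2h_i/P+6d_i+6P^2$.
\end{lemma}

\begin{proof}
Consider the lanes of one run for a pair $(i,q)$. An insertion creates free leaves only at depths where there were none. So these lanes have at most $q-1$ free roots, and at most one free leaf at each positive depth. Their free leaves thus amount to less than one lane.

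Let $W_{r,i}$ be the total weight of type $i$ ever inserted into run $r$. There are $P$ values of $q$, so~\eqref{eq:period} gives $n_{r,i}\le(1+1/P)W_{r,i}+P$.

Let $d_{r,i}$ be the weight of type $i$ that departed while in run $r$. Then $\sum_rd_{r,i}\le d_i$. No client is moved out of a run while that run is current. Applying~\eqref{eq:balance} at the last insertion of type $i$ into $r$, we get $W_{r,i}\le(h_i+d_i)/P+1+d_{r,i}$. Hence
\[
(n_{r,i}-h_i/P)^+\le h_i/P^2+2d_i/P+2d_{r,i}+P+2.
\]
Summing over the $P+1\le2P$ runs proves the claim.
\end{proof}

It remains to pass from lanes to stations. The square root comes from the narrow lanes.

\begin{lemma}\label{lem:narrow}
Suppose that all active clients belong to classes at most $k$, where $k\ge1$. If the narrow lanes of one track have total width $V$, then the number of active stations holding such lanes is at most
\[
\frac{V}{1-1/M}+8\sqrt k+12\sqrt{kV}.
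\]
\end{lemma}

\begin{proof}
Each private station in use follows a closed container of capacity $1$, which holds width more than $1-1/M$. This accounts for the first term.

An active shared station holds a nonempty container of some class $j\le k$. Suppose that this is the first container of its run, and let $a$ be its level. Then $4^a\le j<4^{a+1}$, so $2^a\le\sqrt k$ and $\lceil j/2^a\rceil\le2^{a+2}$. Summing over $a$, there are at most $8\sqrt k$ such stations.

Consider the remaining active shared stations of level $a$. Each serves a class whose container of level $a+1$ is closed, and so holds width more than $2^{-a-2}$. Different stations of level $a$ serve different classes, so there are at most $4V2^a$ of them. If there are any, then $2^a\le k$, and their number is also at most $\lceil k/2^a\rceil\le2k/2^a$. The minimum of these two bounds never exceeds $\sqrt{8kV}$. Splitting the sum where they cross gives two geometric series, so
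\[
\sum_{a\ge0}\min\{4V2^a,\ 2k/2^a\}\le4\sqrt{8kV}\le12\sqrt{kV}.\qedhere
\]
\end{proof}

For the wide lanes, we compare each run with a $1/P$ fraction of an optimal schedule. Let $v$ be the sum of $b_c/w_c$ over the active narrow clients, and let $\gamma_0=1.5889$.

\begin{lemma}\label{lem:wide}
If $M>1/\theta$, then the number of stations of a run $r$ of class $0$ is at most
\[
\gamma_0\Bigl(\frac{\OPT}P+\sum_{i\le T}(n_{r,i}-h_i/P)^+\Bigr)-\frac vP+O(1).
\]
\end{lemma}

\begin{proof}
For a list $I$ of bin packing items, let $\mathrm{opt}(I)$ be the optimal number of bins. Let $\mathcal A(I)$ be the number of bins that $\mathcal A$ uses for the items larger than $1/M$, and let $\nu(I)$ be the total size of the other items. We first show that
\begin{equation}\label{eq:packer}
\mathcal A(I)+\nu(I)\le\gamma_0\,\mathrm{opt}(I)+O(1).
\end{equation}
Reorder the items of size at most $\theta$ by nonincreasing size, and run Harmonic++. It packs the items larger than $\theta$ exactly as $\mathcal A$ does. For $m<M$, suppose that $x$ of the reordered items lie in $(\frac1{m+1},\frac1m]$. No bin holds more than $m$ of them, and Next Fit mixes them with other items in at most two bins. So at least $x/m-2$ bins hold only these items, while $\mathcal A$ uses $\lceil x/m\rceil$ bins for them. Similarly, at least $\nu(I)-1$ bins hold only items of size at most $1/M$. Thus Harmonic++ uses at least $\mathcal A(I)+\nu(I)-3M-1$ bins, and~\eqref{eq:packer} follows from Fact~\ref{fact:seiden}.

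Now take a schedule that serves $C(t)$ indefinitely on $\OPT$ stations. For each set $Z\subseteq C(t)$ of total bandwidth at most $1$, including the empty set, average over the first $N$ slots the number of stations that receive from exactly $Z$. Along a subsequence of $N\to\infty$, these averages converge to numbers $f_Z\ge0$ with
\[
\sum_Zf_Z=\OPT,\qquad \sum_{Z\ni c}f_Z\ge1/w_c\quad\text{for all }c\in C(t).
\]
Associate with $Z$ the vector in $\mathbb R^{T+1}$ that lists its number of clients of each wide type and the total bandwidth of its narrow clients. The sum of these vectors with coefficients $f_Z$ is at least $(h_1,\dots,h_T,v)$ in every coordinate. By Carath\'eodory's theorem, we can keep this sum and $\sum_Zf_Z$ unchanged while making at most $T+2$ coefficients nonzero.

Regard each $Z$ as a bin of items, and take $\lceil f_Z/P\rceil$ copies of it. This gives at most $\OPT/P+T+2$ bins. They contain at least $h_i/P$ items of each wide type $i$, and narrow items of total size at least $v/P$. Delete wide items, or add wide items in bins of their own, until there are exactly $n_{r,i}$ of each type $i$. The resulting list $I$ satisfies $\nu(I)\ge v/P$ and
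\[
\mathrm{opt}(I)\le\OPT/P+T+2+\sum_{i\le T}(n_{r,i}-h_i/P)^+.
\]
Order its wide items so that their types appear in the order in which run $r$ created its lanes. Since $\mathcal A$ looks only at types, the run has exactly $\mathcal A(I)$ stations. The claim follows from~\eqref{eq:packer}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma$, $c_0$ and $\beta_0$ with the following property. For every $\beta\ge3\rho$, the parameters of CRR can be chosen so that, on every input, every event satisfies $\mathcal R(t)\le\beta\,\mathcal D(t)$ and every slot with an active client satisfies
\[
\frac{S(\mathrm{CRR},t)}{S(OPT,t)}\ \le\ \gamma+c_0\sqrt{\frac{K(t)}{S(OPT,t)}},
\qquad K(t)=1+\frac{\log(B/b_{\min}(t))}{\log(\beta/\rho)}.
\]
If $\beta\ge\beta_0\rho$, then $\gamma$ can be replaced by $1.589$.
\end{theorem}

\begin{proof}
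We will choose $M$ and $P$ as absolute constants with $2P+1\le\beta/\rho$. Put $\lambda=\lfloor(\beta/\rho-1)/P\rfloor\ge2$. Then $(L+1)\rho\le\beta$, and Lemma~\ref{lem:debt} gives the bound on the reallocation cost.

Moreover $\beta/\rho\le2\lambda P$, so $\log(\beta/\rho)=O(\log\lambda)$. A client of class $j\ge1$ has bandwidth at most $\lambda^{1-j}$. Hence every active client has class at most $1+\log_\lambda(1/b_{\min}(t))=O(K(t))$. By~\eqref{eq:volume}, we also have $v\le\OPT$ and $H_0\le M\cdot\OPT$.

\emph{Narrow clients.} Let $v'=\sum_{i>T}u_ih_i$, so that $v'\le(1+1/M)v$. The widths in class $j$ exceed $z_j/\lambda$, so $\sum_{j\ge1}z_jH_j\le\lambda v'$. By Lemma~\ref{lem:fresh} and $z_j\le2^{-j}$,
\[
\sum_{i>T}u_id_i\le\sum_{j\ge1}z_j\Delta_j\le\frac{6\lambda v'}L+O(1)=\frac{6v'}P+O(1).
\]
Also $\sum_{i>T}u_i=1+1/M$. By Lemma~\ref{lem:surplus}, the total width of all narrow lanes is therefore at most
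\[
\sum_{i>T}u_i\bigl((1+3/P)h_i+6d_i+6P^2\bigr)\le(1+39/P)v'+O(1).
\]
This is $O(\OPT)$, because $\OPT\ge1$. Summing Lemma~\ref{lem:narrow} over the $P+1$ tracks, the number of stations with an active narrow client is at most
\begin{equation}\label{eq:narrow}
\frac{(1+39/P)(1+1/M)}{1-1/M}\,v+O\bigl(\sqrt{K(t)\,\OPT}\bigr).
\end{equation}

\emph{Wide clients.} Lemmas~\ref{lem:fresh} and~\ref{lem:surplus}, with $L\ge2P$, give
\begin{equation}\label{eq:widesurplus}
\sum_{i\le T}\sigma_i\le20H_0/P+O(1).
\end{equation}

For the first claim take $M=2$ and $P=1$, which requires only $\beta\ge3\rho$. By~\eqref{eq:widesurplus} there are at most $22H_0+O(1)=O(\OPT)$ wide lanes, each on one station. Adding~\eqref{eq:narrow} proves the claim.

For the second claim fix an integer $M>\max\{450000,1/\theta\}$, and take $P=M^2$ and $\beta_0=2P+1$. Sum Lemma~\ref{lem:wide} over the $P+1$ runs and apply~\eqref{eq:widesurplus}. The number of stations of class $0$ is at most
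\[
\gamma_0\Bigl(1+\frac1P+\frac{20M}P\Bigr)\OPT-v+O(1)\le\Bigl(\gamma_0+\frac{42}M\Bigr)\OPT-v+O(1).
\]
The coefficient of $v$ in~\eqref{eq:narrow} is at most $1+3/M$. Adding the two bounds and using $v\le\OPT$, we obtain
\[
S(\mathrm{CRR},t)\le(\gamma_0+45/M)\,\OPT+O\bigl(\sqrt{K(t)\,\OPT}\bigr).
\]
Finally, $\gamma_0+45/M\le1.589$.
\end{proof}

The first claim of Theorem~\ref{thm:main} does not use Fact~\ref{fact:seiden}. Together with Theorem~\ref{thm:lower}, it determines the trade-off.

\begin{corollary}\label{cor:tight}
Let $\beta\ge3\rho$, $0<b\le B$, and $K=1+\log(B/b)/\log(\beta/\rho)$. Consider deterministic protocols with reallocation ratio at most $\beta$ on the inputs whose bandwidths are all at least $b$. The following hold with absolute implied constants.
\begin{enumerate}
\item The best achievable $\alpha$ is $\Theta(\sqrt K)$.
\item For every positive integer $n$, the best achievable bound on the number of active stations in slots with $S(OPT,t)\le n$ is $\Theta(n+\sqrt{Kn})$.
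\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bound in the second part, $n$ clients of laxity $1$ and bandwidth $B$ force $n$ stations. Put $\ell=\lceil\beta/\rho\rceil$ and
\[
m=\left\lfloor\sqrt{\log_{44\ell}(B/b)/(5n)}\right\rfloor,
\]
and note that $\log(44\ell)=\Theta(\log(\beta/\rho))$. If $m=0$, then $K=O(n)$ and we are done. Otherwise Theorem~\ref{thm:lower} forces $nm=\Omega(\sqrt{Kn})$ stations. The lower bound in the first part is the case $n=1$.
\end{proof}

For WS we have $K(t)=1$, so $\beta=3\rho$ already gives a constant $\alpha$. A larger budget brings the leading constant close to $1$, for arbitrary laxities.

\begin{corollary}
Suppose that $b_c=B$ for all clients. For every integer $P\ge8$, CRR achieves $\beta=(2P+1)\rho$ with at most $(1+21/P)\,S(OPT,t)+O(P^2)$ active stations, where the implied constant is absolute.
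\end{corollary}

\begin{proof}
Take $M=\lambda=2$. Only type $1$ occurs, and $h_1\le\OPT$ by~\eqref{eq:volume}. Lemmas~\ref{lem:debt} and~\ref{lem:fresh} give $d_1\le3(h_1+4P+3)/P$. By Lemma~\ref{lem:surplus} there are at most $(1+21/P)h_1+O(P^2)$ lanes, each on one station.
\end{proof}

We close the section with two remarks. First, the constant $1.589$ is close to the best possible. If all laxities are $1$ and nobody departs before the end, a protocol with finite $\beta$ cannot reallocate, and so it is an online bin packing algorithm. For each ratio below $1.54278$, the inputs of~\cite{BBDELlower} defeat every such deterministic algorithm, and their item sizes are bounded away from zero. On these inputs $K(t)$ stays bounded while the optimum grows. So Theorem~\ref{thm:main} cannot hold with $\gamma<1.54278$.

Second, if the bandwidths are very small but take few different values, the number of bandwidth classes of~\cite{HMRW} may be smaller than our additive term. For such inputs one can run CRR with $a_j=0$ for all $j$. Each class then has one shared station per track, so the last two terms of Lemma~\ref{lem:narrow} are replaced by the number of narrow classes with an active client. Bandwidths within a factor $2$ of each other meet at most three narrow classes. The same proof therefore gives $\gamma\,\OPT+O(\Gamma_b)$ stations, where $\Gamma_b\le\Gamma$ is the number of distinct values of $\lfloor\log(B/b_c)\rfloor$ in $C(t)$. Again the laxities play no role, and $\gamma$ can be replaced by $1.589$ if $\beta\ge\beta_0\rho$.

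\section{Conclusions and Future Work}

For deterministic protocols and $\beta\ge3\rho$, we have determined the optimal station usage ratio for SA up to a constant factor. It is independent of the range of laxities, and it grows as the square root of the number of bandwidth scales, measured in base $\beta/\rho$.

Several questions remain. The best leading constant for large $\beta$ lies between $1.54278$ and $1.589$, and we do not know whether it equals the optimal ratio of online bin packing. Our adversary observes the assignment, so randomized protocols might do better against an oblivious adversary. We have not treated $\beta<3\rho$. Finally, we have neither optimized the constants of CRR nor evaluated it experimentally.

\end{document}
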